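# How Much Can Compliance Weighting Improve Inference on the LATE? Sharp Bounds in a Latent-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighting an instrumental variables (IV) regression by the probability of compliance can lower its variance, but it moves the estimand away from the local average treatment effect (LATE). We determine how much of this gain any estimator can keep when the LATE remains the target. We assume a randomized binary instrument, a common bound on residual variances, and the structure of the simulations in Coussens and Spiess (2021): a latent index determines take-up, and covariates predict treatment effects only through that index. Effect heterogeneity need not vanish. If the index has a smooth, nondegenerate conditional density and the compliance rate $\bar\alpha$ tends to zero with $n\bar\alpha^2\to\infty$, the minimax risk relative to unweighted IV follows a staircase, whose heights and thresholds we find exactly. For effect curves with a bounded derivative, the full gain is attainable if and only if $n\bar\alpha^6\to0$. Later steps are attained by weights that balance moments of the latent index. At a fixed compliance rate with a known first stage, we characterize when any gain survives. In the Gaussian simulation design it does not, but it vanishes more slowly than every power of $n$.

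## 1 Introduction

Experiments with imperfect compliance often give noisy IV estimates. When covariates predict who complies, weighting observations by their probability of compliance can improve precision considerably. With heterogeneous effects, however, the weighted estimator no longer targets the LATE of Imbens and Angrist (1994).

Coussens and Spiess (2021, henceforth CS) argue that the precision is often worth this bias. Their formal case (Proposition 6 and Corollary 1) takes conditional effects to be of order $n^{-1/2}$. Their simulations suggest something stronger. In their second design, individual effects vary as much as untreated outcomes do and are correlated with selection, yet compliance weighting lowers the mean-squared error for the LATE substantially. We ask when this can be guaranteed, and how well any estimator can do when it cannot.

We keep the structure of that design and drop its functional forms. A latent index determines take-up, the instrument lowers the threshold, and the mean effect is an unknown function of the index. A subsidy experiment fits this description if the index is willingness to pay and the covariates are noisy baseline measurements of it.

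A rough calculation shows why the structure matters. When the compliance rate $\bar\alpha$ is small, compliers occupy an interval of the index of length about $\bar\alpha$. Across it, smooth weights and smooth effects each vary by order $\bar\alpha$. Weighting therefore causes a bias of order $\bar\alpha^2$, against a standard error of order $1/(\bar\alpha\sqrt n)$. The two meet at $\bar\alpha\asymp n^{-1/6}$.

We first show that, for smooth and nondegenerate designs, this threshold binds for every estimator. Below it, and above the weak-instrument boundary $n^{-1/2}$, compliance weighting is asymptotically minimax for the LATE itself, including the constant. Above it the minimax risk rises in steps, each attained by balancing one more moment of the index. Take the most predictive covariate in CS, and effect curves with one bounded derivative. The risk is then 36% of that of unweighted IV up to $\bar\alpha\asymp n^{-1/6}$, 39% up to $n^{-1/8}$, and 54% up to $n^{-1/10}$.

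We next hold the compliance rate fixed and treat the first stage as known. Whether a gain survives then depends on the noise in the selection equation. Given a covariate index with a positive continuous density, a gain survives with Laplace noise, and none does with probit or logit noise. In the Gaussian design of CS, with measurement-error variance $\sigma_\eta^2$ and effect curves of any finite smoothness, the largest proportional reduction in worst-case risk is
$$
n^{-(\log(1+\sigma_\eta^2)+o(1))/\log\log n}.
$$

Finally, we show that under weak compliance the weights can be estimated in index models at no first-order cost. With a scalar covariate this holds even if the link function is unknown. Ordinary robust confidence intervals then cover the LATE, and the researcher need not specify a bound on heterogeneity.

**Related literature.** Compliance weighting goes back at least to Joffe and Brensinger (2003). Huntington-Klein (2020), Pashley, Keele and Miratrix (2023), Abadie, Gu and Shen (2024), and Hazard and Löwe study weighting or dropping groups according to their first stage. Yu (2026) gives inference on the weighted estimand with a learned first stage. For the LATE with unrestricted heterogeneity, the benchmark is the efficiency bound of Frölich (2007), which offers no gain from weighting.

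The general trade-off between bias and variance for linear functionals is due to Donoho (1994) and Armstrong and Kolesár (2018). Kwon and Sun (2026) apply it under a user-specified bound on heterogeneity. Our two lemmas use the familiar device of pairing a linear estimator with a hard one-dimensional submodel.

The closest idea is that of Eckles, Ignatiadis, Wager and Wu (2020), who weight a noisy running variable to balance a latent variable in regression discontinuity designs. Cancelling successive moments is also the principle of higher-order kernels, and the scale $\log n/\log\log n$ is familiar from Gaussian mixtures (Wu and Yang, 2020).

**Contribution.** The gains at stake are constant factors, so rates or bounds up to constants cannot describe them. We obtain exact constants, with lower bounds over all estimators that respect exclusion and monotonicity. To our knowledge, the staircase, the criterion for a lasting gain, and the Gaussian decay rate are new. The lower bounds carry over to any larger model. The upper bounds need the index restriction on effects.

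## 2 Estimating the LATE with Oracle Weights

We observe $n$ iid draws of $(Y,D,Z,X)$, with $D=D(Z)$ and $Y=Y(D)$. Potential outcomes are integrable, and $\delta$ is an unobserved scalar. We assume:

1. *Random assignment.* $Z$ is binary with known mean $p\in(0,1)$ and is independent of $(Y(0),Y(1),\delta,X)$. Write $q=p(1-p)$.
2. *Selection.* $D(1)=1\{\delta>c-h\}$ and $D(0)=1\{\delta>c+h\}$, where $\delta$ has conditional density $f(t\mid x)$. Compliers have $\delta\in I=(c-h,c+h]$.
3. *Index restriction.* On $\{\delta\in I\}$, $\mathrm E[Y(1)-Y(0)\mid\delta,X]=m(\delta)$, where
$$\|m\|_s:=\sup_{0\le l\le s}\ \sup_{t\in I}|m^{(l)}(t)|\le B.$$
4. *Residual variance.* With $\tau$ the LATE, $\varepsilon=Y-\tau D$ satisfies $\mathrm E[\varepsilon^2\mid Z,X]\le\sigma^2$.

The constants $B,\sigma>0$ and $s\in\{0,1,\dots,\infty\}$ are fixed. For $s=0$, the curve $m$ is only bounded and measurable. The outcome may be net of a baseline function of $X$, which Section 3 allows to be estimated. Assumption 3 is substantive: it excludes covariates that change the effect at a given value of $\delta$.

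Define
$$
Tm(x)=\int_I m(t)f(t\mid x)\,dt,\qquad \alpha=T1,\qquad \bar\alpha=\mathrm E[\alpha(X)]>0 .
$$
Then $\alpha(x)$ is the probability of compliance, $Tm(x)$ is the reduced form, and $\tau=\mathrm E[Tm]/\bar\alpha$.

We call $c$, $h$ and the law of $(X,\delta)$ the *design*. In this section it is known. Our object is the relative minimax risk
$$
R_n=\frac{nq\bar\alpha^2}{\sigma^2}\ \inf_{\hat\tau}\ \sup\ \mathrm E[(\hat\tau-\tau)^2],
$$
where the infimum is over all estimators and the supremum is over all outcome distributions satisfying Assumptions 1–4.

The value $1$ corresponds to unweighted IV, and to Frölich's bound when residuals have conditional mean zero and variance $\sigma^2$. The value $\bar\alpha^2/\mathrm E[\alpha^2]$ corresponds to compliance weighting under constant effects.

### 2.1 Weights that balance the latent index

For a weight function $w$, let
$$
\hat\tau_w=\frac{\sum_i w(X_i)(Z_i-p)Y_i}{\sum_i w(X_i)(Z_i-p)D_i}.
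$$
When evaluating mean-squared error, we clip this ratio to $[-B,B]$ and set it to zero if it is undefined.

The compliance probability is the first member of the sequence
$$
a_j(x)=\mathrm E\big[(\delta-c)^j\,1\{\delta\in I\}\mid X=x\big],\qquad j=0,1,\dots
$$
The *weight of order $k$*, written $w_k$, is the population least-squares projection of the constant $1$ on $a_0(X),\dots,a_k(X)$. Equivalently, it minimizes $\mathrm E[w^2]$ subject to
$$
\mathrm E[w(X)\delta^j\mid\delta\in I]=\mathrm E[\delta^j\mid\delta\in I],\qquad j=0,\dots,k.
$$

Thus $w_0$ is proportional to $\alpha$, the weight in CS. The weight $w_k$ targets the LATE exactly whenever $m$ is a polynomial of degree at most $k$. For $k\ge1$ it may be negative at some $x$.

### 2.2 Minimax risk under weak compliance

Fix $c$ and the law of $(X,\delta)$, and let $h=h_n\to0$. Write $f_j(x)=\partial_t^jf(c\mid x)$.

**Condition S($k$).** On a fixed neighborhood of $c$, the function $t\mapsto f(t\mid x)$ has $k+1$ continuous derivatives. It and these derivatives are bounded uniformly in $(t,x)$. The variables $f_0(X),\dots,f_k(X)$ are linearly independent.

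For example, the condition holds if $\delta=g(X)+V$, where $V$ is independent normal or logistic noise and $g(X)$ has at least $k+1$ support points.

Let $v_k$ be the second moment of the projection of $1$ on $f_0(X),\dots,f_k(X)$, and let
$$
e_k=k+1+\min(k,s).
$$
Then $0<v_0\le v_1\le\dots\le1$, and $v_0=\lim\bar\alpha^2/\mathrm E[\alpha^2]$.

**Proposition 1 (Staircase of minimax risks).** *Assume S($k$), $h\to0$ and $n\bar\alpha^2\to\infty$.*

*(a) If $n\bar\alpha^{2e_{k+1}}\to0$, the relative worst-case risk of $\hat\tau_{w_k}$ is at most $v_k+o(1)$.*

*(b) If $n\bar\alpha^{2e_k}\to\infty$, then $R_n\ge v_k-o(1)$.*

*(c) If $k\ge1$, $v_k>v_{k-1}$ and $\liminf n\bar\alpha^{2e_k}>0$, then $\liminf R_n>v_{k-1}$.*

*In particular,*
$$
R_n\to v_k\qquad\text{whenever}\qquad n^{-1/(2e_k)}\ll\bar\alpha\ll n^{-1/(2e_{k+1})}.
$$

Neither the heights nor the thresholds depend on $B$. The first step marks the exact reach of the CS weights.

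**Corollary 1 (When the full gain is attainable).** *Assume S(1), $v_1>v_0$, $h\to0$ and $n\bar\alpha^2\to\infty$. If $s\ge1$, then $R_n\to v_0$ if and only if $n\bar\alpha^6\to0$. If $s=0$, the condition is $n\bar\alpha^4\to0$. When it holds, compliance weighting is asymptotically minimax for the LATE.*

Smoothness of $m$ beyond one derivative does not move this threshold.

Higher-order weights use information about $f$ that the probabilities of the three compliance types do not determine. Without further structure, the gain can disappear entirely at the first threshold.

**Proposition 2 (A first stage with no intermediate steps).** *Assume S(1), $\inf_x f_0(x)>0$, $h\to0$ and $n\bar\alpha^{2e_1}\to\infty$. For large $n$ there are conditional densities $\tilde f_n$ that give the same law of $(X,D(0),D(1))$ as $f$, and for which $R_n\to1$. Near $c$, these densities and their first two derivatives are bounded uniformly in $n$ and $x$.*

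In this setting, a researcher who assumes only smoothness should use the CS weights below the threshold, and cannot guarantee an improvement on unweighted IV above it. Section 3 shows that an additive index supplies the missing information.

### 2.3 Minimax risk at a fixed compliance rate

Now hold the design fixed. Let $w_\infty$ be the projection of $1$ on the closed span of all the $a_j(X)$.

**Proposition 3 (Limiting risk).** *For every fixed design, $R_n\to R_\infty:=\mathrm E[w_\infty^2]$.*

To see when $R_\infty<1$, consider selection noise of the form
$$
V=b_0N+\sum_{j\ge1}b_jL_j,\qquad b_j\ge0,\quad 0<\sum_{j\ge0}b_j^2<\infty, \tag{1}
$$
where $N$ is standard normal, the $L_j$ have density $e^{-|t|}/2$, and all are independent. This family contains the normal and Laplace distributions. It also contains the logistic, with $b_0=0$ and $b_j=1/j$.

**Proposition 4 (When a gain survives).** *Let $\delta=g(X)+V$, with $V$ as in (1) and independent of $X$. Suppose $g(X)$ has a positive continuous density on $\mathbb R$. For every $c$ and $h>0$,*
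$$
R_\infty<1\quad\Longleftrightarrow\quad b_0=0\ \text{ and }\ \sum_{j\ge1}b_j<\infty .
$$

In these probit and logit models, no estimator keeps a fixed share of the gain uniformly over effect curves. This is so however well $X$ predicts compliance, and even though the design is known.

## 3 Inference when the Weights Are Estimated

We return to weak compliance. Split the sample into a fixed number of folds of approximately equal size. For each fold, use the other folds to fit a weight $\hat w$ and a baseline $\hat\mu$. Let $W_i=\hat w(X_i)$ and $\tilde Y_i=Y_i-\hat\mu(X_i)$ be the out-of-fold values, and set
$$
\hat\tau=\frac{\sum_iW_i(Z_i-p)\tilde Y_i}{\sum_iW_i(Z_i-p)D_i},\qquad
\hat V=\frac{\sum_iW_i^2(Z_i-p)^2(\tilde Y_i-\hat\tau D_i)^2}{\big(\sum_iW_i(Z_i-p)D_i\big)^2}.
$$
Below, $\|\cdot\|$ is the $L^2$ norm over an independent draw of $X$.

**Proposition 5 (Valid inference on the LATE).** *Assume S($k$), $n\bar\alpha^2\to\infty$ and $n\bar\alpha^{2e_{k+1}}\to0$. Consider any sequence of outcome distributions for which $Y-\mu(X)$ satisfies Assumptions 1–4, for some function $\mu$. Suppose $\varepsilon=Y-\mu(X)-\tau D$ has bounded fourth moment, and $\mathrm E[\varepsilon^2\mid Z,X]$ is bounded away from zero. Suppose that in each fold $|\hat w|$ is bounded by a constant with probability tending to one, and*
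$$
\|\hat\mu-\mu\|\to_p0,\qquad (1+\sqrt n\,\bar\alpha^{e_1})\,\|\hat w-w_k\|\to_p0. \tag{2}
$$
*Then*
$$
\frac{\hat\tau-\tau}{\sqrt{\hat V}}\to_d\mathcal N(0,1),\qquad \hat V\le(v_k+o_p(1))\frac{\sigma^2}{nq\bar\alpha^2}.
$$

For $k=0$, condition (2) asks only for consistency. For higher orders, the required rate is slower than parametric.

**Corollary 2 (Feasible weights).** *Under S($k$) and the conditions on $\bar\alpha$ in Proposition 5, weights meeting its requirements can be constructed in either of the following cases. In both, $V$ is independent of $X$ and the law of $X$ is unknown.*

*(a) $\delta=X'\beta+V$ with $\mathrm E|X|^2<\infty$. The density of $V$ is known and has $k+1$ bounded derivatives. A $\sqrt n$-consistent estimator of $(\beta,c,h)$ is available, such as probit or logit under their usual conditions.*

*(b) $\delta=X+V$, where $X$ is supported on a compact interval with density bounded above and away from zero. The density of $V$ is unknown, and each of its derivatives is bounded.*

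## 4 The Gaussian Simulation Design

CS take $\delta\sim\mathcal N(0,1)$ and $X=\delta+\eta$, with independent $\eta\sim\mathcal N(0,\sigma_\eta^2)$ and $\sigma_\eta>0$. Write $\rho=1/(1+\sigma_\eta^2)$.

**Proposition 6 (Heights of the steps).** *In this design S($k$) holds for every $k$. With $b=c\sqrt{(1-\rho)/(1+\rho)}$ and $N$ standard normal,*
$$
v_k=\sqrt{1-\rho^2}\;e^{-\rho c^2/(1+\rho)}\sum_{j=0}^k\frac{\rho^j}{j!}\big(\mathrm E[(b+N)^j]\big)^2 .
$$
*Moreover, $1-v_k=\rho^{k(1+o(1))}$ as $k\to\infty$.*

Every step is strict when $c\ne0$. The table evaluates the formula at $c\approx1.085$, the midpoint of the complier interval in CS. Its entries are limits as $h\to0$, rather than simulated risks at their compliance rate of 0.25.

| $\sigma_\eta$ | $v_0$ | $v_1$ | $v_2$ | $v_3$ | $v_4$ |
|---|---|---|---|---|---|
| 0.5 | 0.356 | 0.393 | 0.538 | 0.577 | 0.665 |
| 1 | 0.585 | 0.700 | 0.842 | 0.897 | 0.943 |
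| 2 | 0.805 | 0.932 | 0.983 | 0.995 | 0.999 |

At a fixed compliance rate, Proposition 4 gives $R_n\to1$. The convergence is very slow.

**Proposition 7 (Rate at which the gain vanishes).** *In this design, for fixed $c$, $h>0$ and $s<\infty$,*
$$
1-R_n=\exp\left\{-\big(\log(1+\sigma_\eta^2)+o(1)\big)\frac{\log n}{\log\log n}\right\}.
$$

The leading constant depends only on the noise in the covariate. The statement concerns the worst case over effect curves. In the second design of CS the curve is linear, and a researcher who knew this could use $w_1$ to target the LATE exactly at any compliance rate.

## 5 Conclusion

When covariates predict effects only through a smooth selection index, low compliance makes IV noisy but also makes compliers alike. The weights of CS are then minimax for the LATE over a sharply delimited range of compliance rates, without vanishing heterogeneity. Beyond that range, balancing moments of the index keeps as much of the gain as is possible on each step.

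We have not determined the exact risk on the boundaries between steps. Our upper bounds at a fixed compliance rate also take the first stage as known.

## References

Abadie, A., J. Gu and S. Shen (2024). Instrumental variable estimation with first-stage heterogeneity. *Journal of Econometrics*.

Armstrong, T. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica*.

Coussens, S. and J. Spiess (2021). Improving inference from simple instruments through compliance estimation. arXiv:2108.03726.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics*.

Eckles, D., N. Ignatiadis, S. Wager and H. Wu (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Frölich, M. (2007). Nonparametric IV estimation of local average treatment effects with covariates. *Journal of Econometrics*.

Gill, R. and B. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.

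Hazard, Y. and S. Löwe. Improving LATE estimation in experiments with imperfect compliance. Working paper.

Huntington-Klein, N. (2020). Instruments with heterogeneous effects: bias, monotonicity, and localness. *Journal of Causal Inference*.

Imbens, G. and J. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica*.

Joffe, M. and C. Brensinger (2003). Weighting in instrumental variables and G-estimation. *Statistics in Medicine*.

Kwon, S. and L. Sun (2026). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454.

Pashley, N., L. Keele and L. Miratrix (2023). Improving instrumental variable estimators with post-stratification. arXiv:2303.10016.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*.

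Yu, F. (2026). Identification and inference with machine-learned instruments. arXiv:2607.17478.

# Appendix

Throughout, $C$ is a constant that does not depend on $n$ and may change from line to line. We write $\|\cdot\|_{\sup}$ for the supremum norm.

## A Two General Risk Bounds

Random assignment and the index restriction give
$$
\mathrm E[(Z-p)D\mid X]=q\,\alpha(X),\qquad \mathrm E[(Z-p)\varepsilon\mid X]=q\,(Tm-\tau\alpha)(X). \tag{3}
$$

**Lemma 1 (Upper bound).** *Let $\mathrm E[w^2]<\infty$ and $\mathrm E[w\alpha]=\bar\alpha$. Define*
$$
u_w(t)=\mathrm E[(w(X)-1)f(t\mid X)],\qquad \mathcal B(w)=\sup_{\|m\|_s\le B}\Big|\int_I m\,u_w\Big|,
$$
*and $\bar D=n^{-1}\sum_iw(X_i)(Z_i-p)D_i$. For $\kappa\in(0,1)$, the relative worst-case risk of $\hat\tau_w$ is at most*
$$
\frac{\mathrm E[w^2]+nq\,\mathcal B(w)^2/\sigma^2}{(1-\kappa)^2}+\frac{4B^2nq\bar\alpha^2}{\sigma^2}\,\mathrm P\big(\bar D<(1-\kappa)q\bar\alpha\big).
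$$
*For bounded $w$, the probability is at most $\exp\{-n\kappa^2q^2\bar\alpha^2/(2\|w\|_{\sup}^2)\}$.*

*Proof.* Before clipping, $\hat\tau_w-\tau=\bar S/\bar D$, where $\bar S=n^{-1}\sum_iw(X_i)(Z_i-p)\varepsilon_i$. By (3) and $\tau\,\mathrm E[w\alpha]=\mathrm E[Tm]$,
$$
\mathrm E[\bar S]=q\,\mathrm E[(w-1)Tm]=q\int_Im\,u_w .
$$
Assumption 4 gives $\operatorname{Var}(\bar S)\le q\sigma^2\mathrm E[w^2]/n$.

Since $|\tau|\le B$, clipping cannot increase the error. The squared error is thus at most $\bar S^2/((1-\kappa)q\bar\alpha)^2$ when $\bar D\ge(1-\kappa)q\bar\alpha$, and at most $4B^2$ otherwise. The last claim is Hoeffding's inequality, as $\mathrm E[\bar D]=q\bar\alpha$. ∎

**Lemma 2 (Lower bound).** *Let a function $m$ and a number $\theta_0>0$ satisfy*
$$\theta_0\|m\|_s\le\min(B,\sigma/2),\qquad \omega:=\theta_0\|Tm\|_{\sup}/\bar\alpha<\sigma/2.$$
*Then*
$$
R_n\ \ge\ \frac{(\mathrm E[Tm])^2}{\mathrm E[(Tm)^2]/(1-2\omega/\sigma)+\pi^2\sigma^2/(nq\theta_0^2)} .
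$$

*Proof.* Put
$$\sigma_0=\sigma-\omega,\qquad \pi_z(x)=\mathrm P(D(z)=1\mid X=x),\qquad \lambda=(1-p)\pi_1+p\pi_0\in[0,1].$$
For $|\theta|\le\theta_0$, let the potential outcomes take the values $\pm\sigma_0$, independently given $(\delta,X)$, with these conditional means:

| Type | $Y(1)$ | $Y(0)$ |
|---|---|---|
| always-taker | $-p\,\theta\,Tm(X)$ | $-p\,\theta\,Tm(X)$ |
| never-taker | $(1-p)\,\theta\,Tm(X)$ | $(1-p)\,\theta\,Tm(X)$ |
| complier | $\lambda(X)\,\theta\,m(\delta)$ | $-(1-\lambda(X))\,\theta\,m(\delta)$ |

All means are at most $\sigma/2<\sigma_0$ in absolute value, so these distributions exist. Assumption 3 holds with curve $\theta m$. The LATE is $\tau=\theta\,\mathrm E[Tm]/\bar\alpha$, so $|\tau|\le\omega$ and $|\varepsilon|\le\sigma$. Assumption 4 therefore holds too.

We claim that
$$\mathrm E[Y\mid X,Z,D]=(Z-p)\,\theta\,Tm(X).$$
The two cells with $D\ne Z$ each contain a single type, and the claim is immediate there. For the other two,
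$$
\begin{aligned}
\mathrm E[YD\mid Z=1,X]&=(\lambda-p\pi_0)\,\theta\,Tm=\pi_1(1-p)\,\theta\,Tm,\\
\mathrm E[Y(1-D)\mid Z=0,X]&=\big((1-p)(1-\pi_1)-(1-\lambda)\big)\,\theta\,Tm=-(1-\pi_0)\,p\,\theta\,Tm .
\end{aligned}
$$

The law of $(X,Z,D)$ does not involve $\theta$, and $Y$ has two values. The Fisher information per observation is therefore
$$
\mathrm E\left[\frac{(Z-p)^2(Tm)^2}{\sigma_0^2-(Z-p)^2\theta^2(Tm)^2}\right]\le J:=\frac{q\,\mathrm E[(Tm)^2]}{\sigma^2-2\sigma\omega},
$$
where we used $|\theta\,Tm|\le\omega$.

The van Trees inequality (Gill and Levit, 1995), with prior density $\theta_0^{-1}\cos^2(\pi\theta/2\theta_0)$, says that every estimator of $\theta$ has Bayes risk at least $(nJ+\pi^2/\theta_0^2)^{-1}$. Multiplying by $(\mathrm E[Tm]/\bar\alpha)^2$ and by $nq\bar\alpha^2/\sigma^2$ gives the result. ∎

## B Proofs

### Proof of Proposition 1

Let $P_j$ be the Legendre polynomials, and let $K_j$ be the probability density on $[-1,1]$ proportional to $(1-u^2)^j$. By Rodrigues' formula and $j$ integrations by parts, there are constants $C_j$ such that $\ell_j(t)=C_jh^{-j-1}P_j((t-c)/h)$ satisfies
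$$
A_j(x):=T\ell_j(x)=\int_{-1}^1K_j(u)\,\partial_t^jf(c+hu\mid x)\,du=f_j(x)+O(h), \tag{4}
$$
uniformly in $x$, for $j\le k$. Each derivative of $\ell_j$ costs a factor $h^{-1}$, and derivatives of order above $j$ vanish. Hence $\|\ell_j\|_s=O(h^{-e_j})$.

The functions $A_0,\dots,A_k$ span the same space as $a_0,\dots,a_k$, and their Gram matrix has an invertible limit. So $w_k$ is a combination of them with bounded coefficients. Taking the same combination of the $\ell_j$ gives a polynomial $m_k$ with
$$
w_k=Tm_k,\quad \|m_k\|_s=O(h^{-e_k}),\quad \|w_k\|_{\sup}=O(1),\quad \mathrm E[w_k]=\mathrm E[w_k^2]\to v_k. \tag{5}
$$
Also $\bar\alpha/h\to2\mathrm E[f_0]>0$, so the rate conditions may be read with $h$ in place of $\bar\alpha$.

*Part (a).* The normal equations give $\mathrm E[w_k\alpha]=\bar\alpha$. They also show that $u=u_{w_k}$ is orthogonal in $L^2(I)$ to all polynomials of degree at most $k$. Subtracting such a polynomial can therefore only increase its norm. Since $u^{(k+1)}$ is bounded, subtracting the Taylor polynomial yields
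$$\|u\|_{L^2(I)}\le Ch^{k+3/2}.$$

Let $r=\min(s,k+1)$. Any admissible $m$ is within $Bh^r$ on $I$ of its Taylor polynomial of degree $r-1$, taken to be zero if $r=0$. By orthogonality and Cauchy–Schwarz,
$$
\mathcal B(w_k)\le Ch^{r+1/2}h^{k+3/2}=Ch^{e_{k+1}}. \tag{6}
$$
Apply Lemma 1 with fixed $\kappa$. Its last term vanishes because $n\bar\alpha^2\to\infty$ and $w_k$ is bounded. Then let $\kappa\to0$.

*Part (b).* For any sequence of functions $m$ with $\|Tm\|_{\sup}=O(1)$, apply Lemma 2 with
$$
\theta_0=\min\Big\{\frac{\min(B,\sigma/2)}{\|m\|_s},\ \Big(\frac h{\sqrt n}\Big)^{1/2}\Big\}.
$$
Then $\omega=O((h\sqrt n)^{-1/2})\to0$, and
$$
R_n\ge\frac{(\mathrm E[Tm])^2}{\mathrm E[(Tm)^2]+C\|m\|_s^2/n+o(1)}. \tag{7}
$$
Take $m=m_k$ and use (5).

*Part (c).* Take $m=(1-y)m_{k-1}+ym_k$ for fixed $y\in(0,1)$. Since $nh^{2e_{k-1}}\to\infty$, we have $\|m\|_s^2/n\le Cy^2+o(1)$, with $C$ independent of $y$. The difference $w_k-w_{k-1}$ is orthogonal to $w_{k-1}$. With $\Delta=v_k-v_{k-1}>0$, inequality (7) gives
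$$
\liminf R_n\ge\frac{(v_{k-1}+y\Delta)^2}{v_{k-1}+y^2\Delta+Cy^2}.
$$
This exceeds $v_{k-1}$ for small $y$. ∎

### Proof of Corollary 1

We have $e_0=1$ and $e_1=2+\min(s,1)$. If $n\bar\alpha^{2e_1}\to0$, apply parts (a) and (b) with $k=0$. Otherwise apply part (c) with $k=1$ along a subsequence. ∎

### Proof of Proposition 2

Choose smooth odd functions $\psi_0,\psi_1$ supported in $[-2,2]$, such that $\psi_0(y)=y$ and $\psi_1(y)=0$ on $[-1,1]$, while $\int_0^\infty\psi_0=0$ and $\int_0^\infty\psi_1=1$. For fixed $a>0$ and $h<a$, set
$$
\psi(y)=a\,\psi_0(y/a)+\frac{h^2}{2a}\psi_1(y/a),\qquad \tilde f_n(t\mid x)=f(t\mid x)+(1-A_1(x))\,\psi(t-c).
$$

Near $c$, the density $f$ is bounded away from zero. Also $A_1$ is bounded and $|\psi|\le Ca$. So $\tilde f_n\ge0$ if $a$ is small enough, and the derivative bounds hold.

We have $\int_h^\infty\psi=-h^2/2+h^2/2=0$. By oddness, $\psi$ also integrates to zero over $[-h,h]$ and over $(-\infty,-h]$. Thus $\tilde f_n$ is a density with the same conditional type probabilities as $f$.

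Since $\psi'=1$ on $[-h,h]$, formula (4) for the new design gives
$$\tilde T\ell_1=A_1+(1-A_1)=1.$$
Inequality (7) with $m=\ell_1$ yields $\liminf R_n\ge1$. Lemma 1 with $w=1$ yields $\limsup R_n\le1$. ∎

### Proof of Proposition 3

Each $w_k$ equals $Tm$ for a fixed polynomial $m$. Lemma 2 with $\theta_0=n^{-1/4}$ gives $\liminf R_n\ge\mathrm E[w_k^2]$. The right side increases to $\mathrm E[w_\infty^2]$.

For the upper bound, let $H$ be the closed span of the $a_j$. Jensen's inequality gives
$$\mathrm E[(Tm)^2]\le\mathrm E[m(\delta)^21\{\delta\in I\}].$$
Polynomials are dense in $L^2$ of any finite measure on $I$, so $Tm\in H$ for every bounded $m$. Consequently $\mathrm E[w_\infty\alpha]=\bar\alpha$ and $\mathcal B(w_\infty)=0$.

The summands of $\bar D$ have a fixed distribution with finite variance. Hence $n(\bar D-q\bar\alpha)^2$ is uniformly integrable, and $n\,\mathrm P(\bar D<(1-\kappa)q\bar\alpha)\to0$ for fixed $\kappa$. Apply Lemma 1 and let $\kappa\to0$. ∎

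### Proof of Proposition 4

Write $G=g(X)$ and let $f_V$ be the density of $V$. For $U\in L^2(X)$, put
$$\Psi_U(t)=\mathrm E[Uf_V(t-G)].$$
This function is continuous and has integral $\mathrm E[U]$. We have $U\perp H$ if and only if $\Psi_U=0$ on $I$. Since $R_\infty<1$ means $1\notin H$, a gain survives exactly when some $U$ has $\Psi_U=0$ on $I$ and $\mathrm E[U]\ne0$.

*No gain.* Suppose $\Psi_U=0$ on $I$. If $b_0>0$, then $\Psi_U$ is the convolution of a normal density with a finite signed measure. It is real analytic, so it vanishes everywhere and $\mathrm E[U]=0$.

Now suppose $\sum_{j\ge1}b_j=\infty$. Discard zero terms and put the rest in decreasing order. The density $\lambda_j$ of $b_jL_j$ is bounded and absolutely continuous, with $\int|\lambda_j'|=1/b_j$. For every $j$, the function $\Psi_U$ is the convolution of $\lambda_1*\dots*\lambda_{j+1}$ with a signed measure of total variation at most $\mathrm E|U|$. Differentiating each of $\lambda_2,\dots,\lambda_{j+1}$ once gives
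$$
\|\Psi_U^{(j)}\|_{\sup}\le CM_j,\qquad M_j=\prod_{i=2}^{j+1}b_i^{-1}.
$$

We use the Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11). It says that if $M_0=1$, the sequence $M_j$ is log-convex, and $\sum_j M_{j-1}/M_j=\infty$, then a function obeying such bounds is identically zero whenever it and all its derivatives vanish at one point. Here $M_{j-1}/M_j=b_{j+1}$ is nonincreasing with infinite sum, so the theorem applies. Again $\mathrm E[U]=0$.

*Gain.* Suppose $b_0=0$ and $\sum_jb_j<\infty$. We adapt the classical construction of bump functions by convolving uniform densities.

Let $\kappa_j$ be the density of the sum of two independent uniforms on $[-2b_j,2b_j]$, omitting indices with $b_j=0$. Then $\nu_j=\kappa_j-b_j^2\kappa_j''$ is a finite signed measure of total mass one on $[-4b_j,4b_j]$. Write $\operatorname{sinc}y=\sin y/y$. At frequency $\xi$, with $y=b_j\xi$, its Fourier transform is
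$$
(1+y^2)\operatorname{sinc}^2(2y)=(\operatorname{sinc}^2y+\sin^2y)\cos^2y\in[0,1].
$$

Convolve the uniform density on $[-1,1]$ successively with $\nu_1,\nu_2,\dots$. The Fourier transforms converge pointwise and are dominated by $|\operatorname{sinc}\xi|$. The convolutions therefore converge in $L^2$ to a function $\nu$ of integral one, supported in $[-M,M]$ with $M=1+4\sum_jb_j$.

The Fourier transform of $f_V$ is $\prod_j(1+b_j^2\xi^2)^{-1}$. So the transform of $f_V*\nu$ is
$$\operatorname{sinc}\xi\prod_j\operatorname{sinc}^2(2b_j\xi),$$
which is that of a sum of uniforms supported in $[-M,M]$. Translate $\nu$ so that the support of $f_V*\nu$ misses $I$.

Set $U=\nu(G)/f_G(G)$, where $f_G$ is the density of $G$. This is square integrable because $f_G$ is bounded away from zero on compact sets. It has $\mathrm E[U]=1$, and $\Psi_U=f_V*\nu$ vanishes on $I$. ∎

### Proof of Proposition 5

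Subtracting $\mu$ from $Y$ and from $\hat\mu$, we may take $\mu=0$. We first bound the heterogeneity in the reduced form. Write
$$
(Tm-\tau\alpha)(x)=\int_I(m(t)-\tau)\big(f(t\mid x)-f_0(x)\big)dt+f_0(x)\int_I(m(t)-\tau)\,dt .
$$
Since $\tau$ is an average of $m$ over $I$, we have $|m-\tau|\le Ch^{\min(s,1)}$. The first term is thus $O(h^{e_1})$, uniformly in $x$. The left side has mean zero and $\mathrm E[f_0]>0$, so the last integral is also $O(h^{e_1})$. Therefore
$$
\|Tm-\tau\alpha\|_{\sup}\le Ch^{e_1}. \tag{8}
$$

*Numerator.* Let $S_i=w_k(X_i)(Z_i-p)\varepsilon_i$ and $\hat S_i=W_i(Z_i-p)(\tilde Y_i-\tau D_i)$. Within one fold, conditional on the others, the differences $\hat S_i-S_i$ are iid with second moment $o_p(1)$. By (2), (3) and (8), their conditional mean is
$$q\,\mathrm E[(\hat w-w_k)(Tm-\tau\alpha)\mid\hat w]=o_p(n^{-1/2}).$$
Summing over the finitely many folds,
$$
n^{-1/2}\sum_i(\hat S_i-S_i)\to_p0,\qquad n^{-1}\sum_i(\hat S_i-S_i)^2\to_p0. \tag{9}
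$$

By (6), $\sqrt n\,\mathrm E[S_i]\to0$. The $S_i$ have bounded fourth moments. Their second moment $\Omega_n$ is bounded away from zero and is at most $q\sigma^2(v_k+o(1))$. Lyapunov's theorem gives $\sum_i\hat S_i/\sqrt{n\Omega_n}\to_d\mathcal N(0,1)$.

*Denominator.* In each fold, the average of $W_i(Z_i-p)D_i$ has conditional mean $q\bar\alpha+O(h\|\hat w-w_k\|)$. Its conditional standard deviation is $O_p(n^{-1/2})=o_p(\bar\alpha)$. The overall average is thus $q\bar\alpha(1+o_p(1))$, and
$$\frac{\sqrt n\,q\bar\alpha\,(\hat\tau-\tau)}{\sqrt{\Omega_n}}\to_d\mathcal N(0,1).$$

*Variance.* In particular $\hat\tau-\tau\to_p0$. Together with (9) and the law of large numbers, this shows that the numerator of $\hat V$ is $n\Omega_n(1+o_p(1))$. So $\hat V=(1+o_p(1))\,\Omega_n/(nq^2\bar\alpha^2)$, which proves both claims. ∎

### Proof of Corollary 2

In each case we estimate $A_0,\dots,A_k$ and regress $1$ on the estimates in the training folds.

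*(a)* By (4),
$$A_j(x)=\int K_j(u)f_V^{(j)}(c+hu-x'\beta)\,du.$$
This expression is defined for all real $h$ and is bounded. It is Lipschitz in $(\beta,c,h)$ with constant $C(1+|x|)$. The plug-in estimates, their sample means and their sample Gram matrix therefore have errors $O_p(n^{-1/2})$. The limiting Gram matrix is invertible, so $\hat w$ is bounded with probability tending to one and $\|\hat w-w_k\|=O_p(n^{-1/2})$. This suffices because $\bar\alpha\to0$.

*(b)* The regression $\pi_1(x)=\mathrm E[D\mid Z=1,X=x]$ satisfies
$$\partial_t^jf(c-h\mid x)=(-1)^j\pi_1^{(j+1)}(x).$$
Least-squares polynomials of degree $r$, fitted on equal bins of width $\Delta\asymp n^{-a}$, estimate its $j$th derivative with the standard uniform error
$$O_p\Big(\Delta^{-j}\Big(\Delta^{r+1}+\sqrt{\log n/(n\Delta)}\Big)\Big).$$
Given $\epsilon>0$, take $a$ small and then $r$ large. Any fixed number of derivatives is then estimated uniformly to within $O_p(n^{-1/2+\epsilon})$.

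Expand (4) around $t=c-h$, with remainder $O(h^{e_{k+1}})=o(n^{-1/2})$. This writes each $A_j$ as a polynomial in $h$ whose coefficients are known multiples of these derivatives.

Up to the same remainder, $\bar\alpha=2h\,\mathrm E[A_0]$ is a polynomial in $h$ with bounded coefficients, no constant term, and slope at zero bounded away from zero. Estimate its coefficients by sample averages and $\bar\alpha$ by the first-stage contrast. The solution nearest zero satisfies $\hat h-h=O_p(n^{-1/2+\epsilon})$.

The $A_j$, and hence $w_k$, are then estimated uniformly at this rate. Since $h=o(n^{-1/(2e_{k+1})})$, condition (2) on $\hat w$ holds for $\epsilon<e_1/(2e_{k+1})$. ∎

## C Derivations for the Gaussian Design

Put $r=\sqrt\rho$, $\varsigma=\sqrt{1-\rho}$ and $\xi=rX\sim\mathcal N(0,1)$. Then $f(t\mid X)=\varphi((t-r\xi)/\varsigma)/\varsigma$, where $\varphi$ is the standard normal density. Define
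$$
\zeta=\frac{c-r\xi}{\varsigma},\qquad y=\sqrt{\frac{1+\rho}{1-\rho}}\Big(\xi-\frac{2rc}{1+\rho}\Big).
$$
Let $\mathrm{He}_j$ be the Hermite polynomials, with $\sum_j\mathrm{He}_j(y)z^j/j!=e^{yz-z^2/2}$.

### Proof of Proposition 6

We have $f_j=f_0\,(-\varsigma)^{-j}\mathrm{He}_j(\zeta)$. So S($k$) holds, and $f_0,\dots,f_k$ span the products of $f_0$ with polynomials of degree at most $k$.

Completing the square shows that $y$ is standard normal when the law of $X$ is tilted by $f_0^2$. As $f_0>0$, the functions
$$
\chi_j=\frac{f_0\,\mathrm{He}_j(y)}{\|f_0\|\sqrt{j!}}
$$
form an orthonormal basis of $L^2(X)$. Therefore $v_k=\sum_{j\le k}(\mathrm E\chi_j)^2$, and the full series sums to one.

Now $\mathrm E[f_0]=\varphi(c)$, and $\mathrm E[f_0^2]$ is the standard bivariate normal density with correlation $\rho$, evaluated at $(c,c)$. This gives the stated value of $v_0$.

Tilting the law of $X$ by $f_0$ conditions on $\delta=c$, under which $y\sim\mathcal N(-rb,1+\rho)$. The generating function then has expectation $e^{-rbz+\rho z^2/2}$, so
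$$
\mathrm E[\chi_j]=\sqrt{v_0/j!}\;(-r)^j\,\mathrm E[(b+N)^j].
$$
This proves the formula for $v_k$.

For the tail, let $t_j=(\mathrm E[(b+N)^j])^2/j!$. With $N'$ an independent copy of $N$ and $0<x<1$,
$$\sum_jt_jx^j\le\mathrm E\big[e^{x|b+N||b+N'|}\big]<\infty.$$
Hence $t_j\le e^{o(j)}$. For even $j$,
$$t_j\ge\frac{(\mathrm E[N^j])^2}{j!}=2^{-j}\binom j{j/2}\ge\frac1{j+1}.$$
Together these give $1-v_k=v_0\sum_{j>k}\rho^jt_j=\rho^{k(1+o(1))}$. ∎

### Proof of Proposition 7

*Step 1: Taylor remainder.* For complex $z$, $|f(z\mid x)|\le e^{(\operatorname{Im}z)^2/(2\varsigma^2)}/\varsigma$. Cauchy's estimate on the circle $|z-c|=\sqrt j$ gives $\|f_j\|_{\sup}/j!\le e^{O(j)}j^{-j/2}$. Hence
$$
\sup_{t\in I,\,x}\Big|f(t\mid x)-\sum_{j\le K}f_j(x)\frac{(t-c)^j}{j!}\Big|\le e^{-\frac12K\log K+O(K)}. \tag{10}
$$

*Step 2: size of the weights.* Let $w^\circ$ be the projection of $1$ on $f_0,\dots,f_k$. Write it as
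$$w^\circ=\sum_{j\le k}(\mathrm E\chi_j)\chi_j=f_0\,Q=\sum_{j\le k}\gamma_j\frac{f_j}{j!},$$
where $Q$ is a polynomial. Cauchy's estimate for the Hermite generating function on $|z|=\sqrt j$ gives $|\mathrm{He}_j(y)|/\sqrt{j!}\le e^{j/2+|y|\sqrt j}$. Since $|\mathrm E\chi_j|\le1$,
$$|Q|\le C(k+1)e^{k/2+|y|\sqrt k}.$$
The variable $y$ is a fixed affine function of $\zeta$, and $f_0=\varphi(\zeta)/\varsigma$. It follows that
$$
\|w^\circ\|_{\sup}\le e^{O(k)},\qquad \sum_{j\le k}\frac{\gamma_j^2}{\varsigma^{2j}j!}=\int Q^2\varphi(\zeta)\,d\zeta\le e^{O(k)}. \tag{11}
$$
In particular, $\max_j|\gamma_j|\le e^{\frac12k\log k+O(k)}$.

For the remaining steps, fix $\epsilon\in(0,1)$ and put $L_n=\log n/\log\log n$.

*Step 3: upper bound on the risk.* Take $k=\lceil(1+\epsilon)L_n\rceil$. Then $k\log k=(1+\epsilon+o(1))\log n$ and $e^{O(k)}=n^{o(1)}$.

The function $w^\circ-1$ has norm at most one and is orthogonal to $f_0,\dots,f_k$. By (10),
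$$\sup_I|u_{w^\circ}|\le d_n:=n^{-(1+\epsilon)/2+o(1)}.$$
Since $\mathrm E[w^\circ\alpha]-\bar\alpha=\int_Iu_{w^\circ}$, multiplying $w^\circ$ by a factor $1+O(d_n)$ gives a weight $w$ with $\mathrm E[w\alpha]=\bar\alpha$. It satisfies
$$\mathrm E[w^2]=v_k+O(d_n),\qquad n\mathcal B(w)^2\le n^{-\epsilon+o(1)},\qquad \|w\|_{\sup}\le n^{o(1)}.$$
Lemma 1 with $\kappa=n^{-1/4}$ gives $R_n\le v_k+O(n^{-a})$ for some $a>0$.

*Step 4: lower bound on the risk.* Take $k=\lfloor(1-\epsilon)L_n\rfloor$. Let $\Lambda$ be the linear functional on polynomials that sends $(t-c)^j$ to $\gamma_j$ for $j\le k$, and to zero for $j>k$. With $\bar P_l(t)=P_l((t-c)/h)$, define
$$
m=\sum_{l=0}^{2k}\frac{2l+1}{2h}\,\Lambda(\bar P_l)\,\bar P_l .
$$
By Legendre orthogonality, $\int_ImP=\Lambda(P)$ for every polynomial $P$ of degree at most $2k$.

The absolute coefficients of $P_l$ sum to at most $3^l$, and both $h$ and $s<\infty$ are fixed. Step 2 therefore gives
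$$
\|m\|_s\le e^{O(k)}\max_j|\gamma_j|\le n^{(1-\epsilon)/2+o(1)}.
$$
Integrating (10) against $m$, with $K=2k$, gives
$$
\|Tm-w^\circ\|_{\sup}\le2h\|m\|_{\sup}\,e^{-k\log k+O(k)}\le n^{-(1-\epsilon)/2+o(1)}.
$$
So $\mathrm E[Tm]$ and $\mathrm E[(Tm)^2]$ both equal $v_k$, up to errors that are negative powers of $n$.

Apply Lemma 2 with $\theta_0=n^{-1/2+\epsilon/4}$. Both $\theta_0\|m\|_s$ and $\omega$ are at most $n^{-\epsilon/4+o(1)}$, and $1/(n\theta_0^2)=n^{-\epsilon/2}$. As $v_k\ge v_0>0$, we obtain $R_n\ge v_k-O(n^{-a})$ for some $a>0$.

*Step 5: conclusion.* For both choices of $k$, Proposition 6 gives $1-v_k=\rho^{k(1+o(1))}=n^{-o(1)}$, which dominates $n^{-a}$. Thus
$$
\rho^{(1+\epsilon+o(1))L_n}\le1-R_n\le\rho^{(1-\epsilon+o(1))L_n}.
$$
Let $\epsilon\to0$ and use $\log(1/\rho)=\log(1+\sigma_\eta^2)$. ∎
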